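# Extrapolation Length Determines the Worst-Case Rate of Constant-Parameter signSGD with Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Wang, Li and Wang (2023) improved the rate of signSGD with momentum from $T^{-1/4}$ to $T^{-2/7}$ on objectives with a Lipschitz Hessian. Their method evaluates each stochastic gradient $\alpha=\theta/(1-\theta)$ steps ahead of the iterate, where $\theta$ is the momentum parameter. We determine what other values of $\alpha$ can achieve. We assume a Lipschitz gradient and Hessian, bounded variance and parameters that stay constant during the run, and we measure the average $\ell_1$ gradient norm of the iterates. For large $T$ and $\alpha$ up to a small multiple of $T$, the worst-case error under the best step size and momentum is
$$\Theta\Big(\sqrt d\,\big[\min\{T^{-1/4},(1+\alpha)^{-1/2}\}+((1+\alpha)/T)^{2/3}\big]\Big).$$
The lower bound holds in every dimension $d$, already for convex objectives with additive Gaussian noise. Thus $T^{-2/7}$ cannot be improved by tuning, and extrapolation of length $O(\sqrt T)$ does not improve on $T^{-1/4}$. The rate $\sqrt d\,T^{-2/7}$ is attained if and only if the step size has order $d^{-1/2}T^{-5/7}$ and both $\alpha$ and $1/(1-\theta)$ have order $T^{4/7}$. The identity $\alpha=\theta/(1-\theta)$ itself is unnecessary.

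## 1. Introduction

We study the stochastic problem
$$\min_{x\in\mathbb R^d} f(x):=\mathbb E_{\xi\sim\mathcal D}f(x;\xi). \tag{1}$$
signSGD (Bernstein et al., 2018) moves each coordinate by a fixed amount against the sign of a stochastic gradient. Sun et al. (2023) showed that momentum makes it converge with one sample per step, assuming only bounded variance of the noise. Their two single-machine methods are instances of Algorithm 1.

> **Algorithm 1** signSGD with extrapolated momentum
>
> **Require:** $\gamma>0$, $0\le\theta<1$, $\alpha\ge0$
> **Initialization:** $x^0=x^1=0$, $m^0=0$
> **for** $t=1,2,\dots$
> - **step 1:** $y^t=x^t+\alpha(x^t-x^{t-1})$
> - **step 2:** draw a fresh $\xi^t\sim\mathcal D$ and set $m^t=\theta m^{t-1}+(1-\theta)\nabla f(y^t;\xi^t)$
> - **step 3:** $x^{t+1}=x^t-\gamma\,\mathrm{Sign}(m^t)$
>
> **end for**

For $\alpha=0$, their Theorem 1 bounds $\frac1T\sum_{t\le T}\mathbb E\|\nabla f(x^t)\|_1$ by $O(dT^{-1/4})$. For $\alpha=\theta/(1-\theta)$ and a Lipschitz Hessian, their Theorem 2 gives $O(d^{3/2}T^{-2/7})$. Their distributed algorithms list $\alpha$ as a free parameter, but only these two values are analyzed.

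**The rate as a function of $\alpha$.** We keep the assumptions and the error measure of their Theorem 2. Set $\alpha=T^a$ and choose the best constants $\gamma,\theta$ for the horizon $T$. We prove that the worst-case error is $\Theta(\sqrt d\,T^{-q(a)})$, where
$$q(a)=\begin{cases}1/4,&0\le a\le 1/2,\\ a/2,&1/2\le a\le 4/7,\\ 2(1-a)/3,&4/7\le a<1.\end{cases} \tag{2}$$
Extrapolation improves the exponent exactly when $1/2<a<5/8$. The maximum, $2/7$, is reached only at $a=4/7$.

### 1.1. Additional related works

**Upper bounds.** Step 1 with $\alpha=\theta/(1-\theta)$ is the implicit gradient transport of Arnold et al. (2019). Cutkosky & Mehta (2020) used it to obtain $T^{-2/7}$ for normalized SGD, and Kovalev (2025) treated general norms. For $\alpha=0$, Jiang et al. (2025) reduced the dimension factor to $\sqrt d$ with a step size proportional to $d^{-1/2}$. We use the same scaling.

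**Lower bounds.** Arjevani et al. (2023) proved that $T^{-1/4}$ is optimal under gradient smoothness alone. Arjevani et al. (2020) obtained the exponent $2/7$ for zero-respecting first-order methods under a Lipschitz Hessian. These constructions use nonconvex objectives, state-dependent noise and a dimension that grows with $T$.

The closest result in spirit is due to Drori & Shamir (2020): a Lipschitz Hessian does not speed up the iterates of plain SGD. Tao, Yu & Zhang (2026) and Tao, Yu, Zou & Zhang (2026) give lower bounds for signSGD under first-order smoothness, the latter allowing momentum. Like the latter, we use a ramp against small steps and an oscillation against large ones.

### 1.2. Why are oracle lower bounds not enough?

An oracle lower bound is the same for every $\alpha$, so it cannot show that step 1 is needed. It also leaves room for Algorithm 1 to be much faster on benign problems, such as convex ones in fixed dimension with Gaussian noise.

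Both questions require an analysis of the algorithm's own dynamics. Even on a scalar quadratic these dynamics are discontinuous, and step 1 feeds the previous sign back into the momentum. Our main lemma shows that the iterates nevertheless fluctuate by a definite amount for every $\theta$.

### 1.3. Contributions

All results concern constant parameters, Assumptions 1–3 below, and the average gradient norm of the iterates.

- We prove an upper bound for every $(\gamma,\theta,\alpha)$. Missing the matching condition by a constant factor costs only a constant factor (Theorem 1).
- For large $T$ and $\alpha$ up to a small multiple of $T$, we find the tuned worst-case error up to universal constants (Theorem 2).
- We characterize all parameter choices that attain $\sqrt d\,T^{-2/7}$ (Theorem 3).
- For $\alpha=O(T^{4/7})$, we show that no other rule for choosing $y^t$ within $\alpha$ steps of $x^t$ has a better rate (Theorem 4).

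| Reference | Scope | Upper bound | Lower bound |
|---|---|---|---|
| Sun et al. (2023), Theorem 1 | $\alpha=0$ | $dT^{-1/4}$ | – |
| Jiang et al. (2025) | $\alpha=0$ | $\sqrt d\,T^{-1/4}$ | – |
| Sun et al. (2023), Theorem 2 | $\alpha=\theta/(1-\theta)$ | $d^{3/2}T^{-2/7}$ | – |
| Arjevani et al. (2020) | zero-respecting methods | – | $T^{-2/7}$, with $d$ growing in $T$ |
| **This paper** | $\alpha=T^a$, $0\le a<1$ | $\sqrt d\,T^{-q(a)}$ | $\sqrt d\,T^{-q(a)}$, for every $d$ |

*Table 1. Bounds relevant to Algorithm 1, showing only the dependence on $d$ and $T$.*

**Notation.** $\|\cdot\|$ is the Euclidean norm and $\mathrm{Sign}(0)=0$. We write $s^t=\mathrm{Sign}(m^t)$ and
$$\beta=1-\theta,\qquad \eta=\gamma\sqrt d,\qquad \mu=(1+\alpha)\beta .$$
The matching condition $\alpha=\theta/(1-\theta)$ is equivalent to $\mu=1$. Constants in $O,\Omega,\Theta$ may depend on the problem parameters $\Delta,L,\rho,\sigma$, but not on $d$ or $T$.

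## 2. signSGD with Extrapolated Momentum

### 2.1. Assumptions

Fix positive numbers $\Delta,L,\rho,\sigma$.

**Assumption 1.** *$f(0)-\inf f\le\Delta$, and $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|$ for all $x,y$.*

**Assumption 2.** *The samples are i.i.d., $\mathbb E\nabla f(x;\xi)=\nabla f(x)$, and $\mathbb E\|\nabla f(x;\xi)-\nabla f(x)\|^2\le\sigma^2$ for all $x$.*

**Assumption 3.** *$\|\nabla^2f(x)-\nabla^2f(y)\|_{\rm op}\le\rho\|x-y\|$ for all $x,y$.*

The worst-case error of Algorithm 1 is
$$\mathcal E_T(\gamma,\theta,\alpha)=\sup\ \frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x^t)\|_1,$$
with the supremum over all problems on $\mathbb R^d$ that satisfy Assumptions 1–3. We write $\mathcal E^{\rm cg}_T\le\mathcal E_T$ for the supremum over those problems with convex $f$ and additive, state-independent Gaussian noise. The covariance may be singular or zero.

### 2.2. Convergence without the matching condition

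**Theorem 1.** *For all $T\ge1$, $\gamma>0$, $0\le\theta<1$ and $\alpha\ge0$,*
$$\mathcal E_T\le10\max\{\mu^2,\mu^{-2}\}\sqrt d\,\Big[\frac{\Delta}{\eta T}+L\eta+\sigma\sqrt\beta+\rho(1+\alpha)^2\eta^2+\frac{\sqrt{L\Delta}}{\beta T}\Big], \tag{3}$$
$$\mathcal E_T\le3\sqrt d\,\Big[\frac{\Delta}{\eta T}+L\eta\Big(\alpha+\frac1\beta\Big)+\sigma\sqrt\beta+\frac{\sqrt{L\Delta}}{\beta T}\Big]. \tag{4}$$

Bound (4) and the case $\mu=1$ of (3) follow from the arguments of Cutkosky & Mehta (2020) and Sun et al. (2023). The new case is $\mu\ne1$. There, comparing $m^t$ with $\nabla f(x^t)$ leaves a term of order $|1-\mu|L\eta/\beta$. For fixed $\mu\neq1$ this term is of order $T^{-1/7}$ under the accelerated tuning. We avoid it by comparing $m^t$ with an affine combination of current and past gradients.

### 2.3. Extrapolation determines the rate

Define
$$R_T(\alpha)=\min\Big\{\Big(\frac{\Delta L\sigma^2}{T}\Big)^{1/4},\frac{\sigma}{\sqrt{1+\alpha}}\Big\}+\Big(\frac{\Delta\sqrt\rho\,(1+\alpha)}{T}\Big)^{2/3}.$$

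**Theorem 2.** *There are a universal constant $c>0$ and numbers $T_0,\tau>0$ depending only on $(\Delta,L,\rho,\sigma)$ such that, for all $d\ge1$, $T\ge T_0$ and $1\le1+\alpha\le\tau T$,*
$$c\sqrt d\,R_T(\alpha)\ \le\ \inf_{\gamma,\theta}\mathcal E^{\rm cg}_T(\gamma,\theta,\alpha)\ \le\ \inf_{\gamma,\theta}\mathcal E_T(\gamma,\theta,\alpha)\ \le\ 50\sqrt d\,R_T(\alpha).$$

Setting $\alpha=T^a$ gives (2). In particular, the iterates of signSGD with simple momentum ($\alpha=0$) gain nothing in worst-case order from a Lipschitz Hessian. The same holds for a Nesterov-type look-ahead with $\alpha\le1$. Symmetric unimodal noise does not change this conclusion.

The lower bound combines three convex examples.

1. A long ramp forces the step size to be large.
2. A smoothed absolute value traps the iterates in a two-cycle, with gradient of order $\rho(1+\alpha)^2\eta^2$. Together with the ramp, it gives the second term of $R_T$.
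3. A quadratic turns noise into fluctuations of the iterates. Together with the ramp, it gives the first term.

The next theorem identifies all optimal tunings.

**Theorem 3.** *Let $d,\gamma,\theta,\alpha$ depend arbitrarily on $T$. As $T\to\infty$, we have $\mathcal E_T=O(\sqrt d\,T^{-2/7})$ if and only if*
$$\gamma=\Theta(d^{-1/2}T^{-5/7}),\qquad 1-\theta=\Theta(T^{-4/7}),\qquad \alpha=\Theta(T^{4/7}). \tag{5}$$

So all three powers of $T$ chosen by Sun et al. are forced, while the three leading constants may be chosen independently.

Their step size $\gamma=T^{-5/7}/\max\{\sqrt\rho,L\}$ does not shrink with $d$. With this step size and $1+\alpha=T^{4/7}$, Lemma 3 below gives
$$\mathcal E_T\ge\frac{\rho\,d^{3/2}}{2\pi^2\max\{\rho,L^2\}\,T^{2/7}}$$
whenever $dT^{-2/7}$ is small enough. The factor $d^{3/2}$ in their Theorem 2 is therefore attained under their tuning, and $\sqrt d$ is the best factor that retuning can give.

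## 3. Beyond Linear Extrapolation and Signs

### 3.1. Arbitrary look-ahead

A *rule of reach $\alpha$* replaces step 1 by any measurable choice of $y^t$ with $\|y^t-x^t\|_\infty\le\alpha\gamma$. The choice may use the whole past and independent randomness. Steps 2 and 3 are unchanged.

**Theorem 4.** *There are a universal $c>0$ and $T_0,\tau>0$ depending only on $(\Delta,L,\rho,\sigma)$ with the following property. Let $d\ge1$, $T\ge T_0$ and $1\le1+\alpha\le\tau T$. For all $\gamma,\theta$ and every rule of reach $\alpha$, some convex problem with additive noise satisfies Assumptions 1–3 and has*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x^t)\|_1\ge c\sqrt d\,\min\Big\{\Big(\frac{\Delta L\sigma^2}{T}\Big)^{1/4},\frac{\sigma}{\sqrt{1+\alpha}}\Big\}.$$

Here the noise need not be Gaussian. For $\alpha=O(T^{4/7})$ this matches the upper bound of Theorem 2, so linear extrapolation is order-optimal among rules of the same reach.

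### 3.2. Normalized updates

**Corollary 1.** *Replace $\mathrm{Sign}(m^t)$ by $m^t/\|m^t\|$, with $0/0=0$. Then Theorems 1–4 hold with $\|\cdot\|_1$ and $\|\cdot\|_\infty$ replaced by $\|\cdot\|$, and with $\sqrt d$ replaced by $1$.*

*Proof.* The proof of Theorem 1 uses the update and the norms only through $\langle m^t,s^t\rangle=\|m^t\|_1$, $\|s^t\|_\infty\le1$, Hölder's inequality and $\|\cdot\|_1\le\sqrt d\|\cdot\|\le d\|\cdot\|_\infty$. All of these survive the replacement. In the lower bounds $m^t$ stays on a fixed line, where both methods reduce to the same scalar recursion. ∎

This covers the transported normalized SGD of Cutkosky & Mehta (2020), started from zero momentum.

## 4. Concluding Remarks

With constant parameters, the rate $T^{-2/7}$ of Sun et al. is the best that the iterates of Algorithm 1 can guarantee. It requires looking about $T^{4/7}$ steps ahead, but no exact relation between $\alpha$ and $\theta$.

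Our lower bounds do not cover parameter schedules, the gradient at an average of the iterates, or majority vote with stochastic signs. We have not optimized the universal constants, and we do not claim that the factor $\max\{\mu^2,\mu^{-2}\}$ in (3) is sharp.

---

# Supplementary Materials

## A. Technical Lemmas

A *scalar problem* is a function $F:\mathbb R\to\mathbb R$ with additive i.i.d. gradient noise that satisfies Assumptions 1–3. Its *error* is $\frac1T\sum_{t\le T}\mathbb E|F'(x^t)|$ when Algorithm 1 is run with step size $\eta$. Set
$$g_0=\min\{L^2/\rho,\ \sqrt{L\Delta/2},\ (\rho\Delta^2/4)^{1/3}\}.$$

**Lemma 1 (lifting).** *A scalar problem with error $e$ yields a problem on $\mathbb R^d$ that satisfies Assumptions 1–3 and has error $\sqrt d\,e$ under step size $\gamma$. Convexity and Gaussianity are preserved. On this problem, a rule of reach $\alpha$ acts as a scalar rule of reach $\alpha$.*

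**Lemma 2 (ramp).** *Let $0<g\le g_0$. Some convex scalar problem with Gaussian noise has error at least $g/2$ if either*

*(i) $\eta\le\Delta/(24gT)$, or*

*(ii) $T\ge\sigma^2/g^2$ and $\eta\le\Delta\sigma\sqrt\beta/(24g^2T)$.*

*This holds for every rule for choosing $y^t$.*

**Lemma 3 (two-cycle).** *If $0<g\le g_0$ and $(1+\alpha)\eta\ge\pi\sqrt{g/\rho}$, then some convex noiseless scalar problem has error at least $g/2$.*

**Lemma 4 (fluctuations).** *There are universal constants $c_0,C_0>0$ with the following property. Let $P\ge\max\{2,1+\alpha\}$, $T\ge C_0P$ and $N=\min\{P,\sqrt{P/\beta}\}$. Then some convex scalar quadratic with Gaussian noise has error at least*
$$c_0\min\{L\eta N,\ \sigma/\sqrt P\}.$$
*If $\beta P\le1$, this holds for every rule of reach $\alpha$.*

**Lemma 5 (bumps).** *Let $0<g\le g_0$ and $\ell_0=2\pi\sqrt{g/\rho}$. Suppose that $\alpha\le T/4$, $\eta<\ell_0$, $T\eta\ge\max\{16\ell_0,\sqrt{\Delta/L},(\Delta/\rho)^{1/3}\}$ and*
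$$1000\,g^{3/2}\le\Delta\sqrt\rho\,\min\{1,1/(\beta T)\}. \tag{6}$$
*Then some noiseless scalar problem has error at least $g/8$.*

**Lemma 6 (skewed noise).** *If $0<g\le\min\{g_0,\sigma\sqrt\beta/12\}$, then some convex scalar problem has error at least $g/3$ for every rule for choosing $y^t$.*

## B. Proof of Theorem 1

Put $x^k=0$ and $s^k=0$ for $k\le0$, and write $G^t=\nabla f(x^t)$. Assumption 1 gives $\|G^0\|\le\sqrt{2L\Delta}$. Let
$$I=\frac{\sqrt{2L\Delta}}{\beta T},\qquad B=\frac\rho2(1+\alpha)^2\eta^2,\qquad D=\frac{\Delta}{\eta T}+\frac{L\eta}2 .$$
Write $\operatorname{av}$ for $\frac1T\sum_{t=1}^T\mathbb E$. We use three standard facts. First, summing the descent inequality gives
$$\operatorname{av}\langle G^t,s^t\rangle\le\sqrt d\,D. \tag{7}$$
Second, for every vector $p$,
$$\langle p,s^t\rangle\ge\|p\|_1-2\|m^t-p\|_1. \tag{8}$$
Third, the errors $\delta^k=\nabla f(y^k;\xi^k)-\nabla f(y^k)$ are martingale differences, so $\mathbb E\|\beta\sum_{k=1}^t\theta^{t-k}\delta^k\|\le\sigma\sqrt\beta$.

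**Proof of (4).** We have
$$m^t-G^t=\theta(m^{t-1}-G^{t-1})+\theta(G^{t-1}-G^t)+\beta(\nabla f(y^t)-G^t)+\beta\delta^t .$$
Hence $\operatorname{av}\|m^t-G^t\|\le I+L\eta(\theta/\beta+\alpha)+\sigma\sqrt\beta$. Combining this with (7), and with (8) for $p=G^t$, gives (4).

**Proof of (3).** Define
$$\bar G^t=\beta\sum_{j\ge0}\theta^jG^{t-j},\qquad p^t=\mu G^t+(1-\mu)\bar G^{t-1}.$$
Then $p^0=\bar G^0=G^0$, and direct substitution gives
$$p^t=\theta p^{t-1}+\beta\big[(1+\alpha)G^t-\alpha G^{t-1}\big],\qquad \bar G^t=\frac{\alpha\bar G^{t-1}+p^t}{1+\alpha}. \tag{9}$$
Expand $\nabla f(y^t)$ and $G^{t-1}$ around $x^t$. The Hessian terms cancel, and Assumption 3 gives
$$\|\nabla f(y^t)-(1+\alpha)G^t+\alpha G^{t-1}\|\le\tfrac\rho2(\alpha^2+\alpha)\eta^2\le B .$$
The first identity in (9) therefore yields
$$\bar e:=\operatorname{av}\|m^t-p^t\|_1\le\sqrt d\,(I+\sigma\sqrt\beta+B).$$
Let $\bar p=\operatorname{av}\|p^t\|_1$. Taking norms in the second identity in (9) and summing over $t$ gives
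$$\operatorname{av}\|\bar G^{t-1}\|_1\le\bar p+\frac{(1+\alpha)\|G^0\|_1}{T}\le\bar p+\mu\sqrt d\,I. \tag{10}$$

**I.) $\mu\le1$.** By (8),
$$\mu\langle G^t,s^t\rangle\ge\|p^t\|_1-2\|m^t-p^t\|_1-(1-\mu)\|\bar G^{t-1}\|_1 .$$
Averaging and using (7) and (10), we get $\bar p\le\sqrt d(D+I)+2\bar e/\mu$. This step is related to the Lyapunov analysis of Lion by Chen et al. (2024), whose update direction has the form of $p^t$.

Since $\mu\|G^t\|_1\le\|p^t\|_1+\|\bar G^{t-1}\|_1$,
$$\operatorname{av}\|G^t\|_1\le\frac{2\bar p}\mu+\sqrt d\,I\le\mu^{-2}\sqrt d\,(2D+7I+4\sigma\sqrt\beta+4B).$$
This implies (3).

**II.) $\mu>1$.** Let $\pi_j=\beta\theta^{j-1}$ for $j\ge1$. These weights sum to $1$, and $\sum_j j\pi_j=1/\beta$ and $\sum_j j^2\pi_j\le2/\beta^2$. Define
$$w^t=\mu x^t-(\mu-1)\sum_j\pi_jx^{t-j},\qquad v^t=\mu s^t-(\mu-1)\sum_j\pi_js^{t-j}.$$
Then $w^1=0$, $w^{t+1}=w^t-\gamma v^t$ and $\|v^t\|_\infty\le2\mu$.

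The vector $p^t$ is the same affine combination of gradients as $w^t$ is of points. Expanding around $x^t$ thus gives
$$\|\nabla f(w^t)-p^t\|\le\frac{\rho\eta^2}{2\beta^2}\big[(\mu-1)^2+2(\mu-1)\big]\le B .$$
By (8) and Hölder's inequality,
$$\langle\nabla f(w^t),v^t\rangle\ge\|p^t\|_1-2\mu\|m^t-p^t\|_1-2\mu\sqrt d\,B .$$
The descent inequality along $w^t$ bounds the average of the left side by $\sqrt d\,(\Delta/(\eta T)+2\mu^2L\eta)$. Finally, $\mu G^t=p^t+(\mu-1)\bar G^{t-1}$ and (10) give
$$\operatorname{av}\|G^t\|_1\le\bar p+\mu\sqrt d\,I\le\mu^2\sqrt d\,\Big(\frac\Delta{\eta T}+2L\eta+2\sigma\sqrt\beta+4B+3I\Big).$$
This implies (3). ∎

## C. Proof of Theorem 2

Write $A=1+\alpha$, $R=R_T(\alpha)$ and
$$\varepsilon_1=(\Delta L\sigma^2/T)^{1/4},\qquad \varepsilon_2=(\Delta\sqrt\rho\,A/T)^{2/3},\qquad A_1=\sigma^2/\varepsilon_1^2=\sigma\sqrt{T/(\Delta L)} .$$
Choose $T_0$ large and $\tau$ small enough that $T\ge T_0$ and $A\le\tau T$ imply
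$$\varepsilon_1,\varepsilon_2\le g_0,\qquad A_1\ge2,\qquad T\ge\max\{1,C_0\}\max\{A,A_1\},$$
$$\sqrt{L\Delta}\,A/T\le\varepsilon_2,\qquad \sqrt{L\Delta/T}\le(\Delta\sqrt\rho\,\sigma^2/T)^{2/7}.$$

**Upper bound.** If $A\le A_1$, take $\beta=1/A_1$ and $\eta=\Delta/(\varepsilon_1T)$. The four terms in the bracket of (4) are at most $\varepsilon_1$, $2\varepsilon_1$, $\varepsilon_1$ and $\sigma/\sqrt T\le\varepsilon_1$. So $\mathcal E_T\le15\sqrt d\,R$.

If $A>A_1$, take $\beta=1/A$ and $\eta=\Delta/(RT)$. Then $\mu=1$ and
$$R\ge(\sigma/\sqrt A)^{4/7}\varepsilon_2^{3/7}=(\Delta\sqrt\rho\,\sigma^2/T)^{2/7}\ge\sqrt{L\Delta/T},$$
so $L\eta\le R$. Also $\rho A^2\eta^2=\varepsilon_2^3/R^2\le R$. The other three terms in the bracket of (3) are at most $R$ as well. So $\mathcal E_T\le50\sqrt d\,R$.

**Lower bound.** Fix $\gamma,\theta$ and let $e=\mathcal E^{\rm cg}_T/\sqrt d$. By Lemma 1, $e$ is at least the error of each problem in Lemmas 2–4.

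First take $g=\varepsilon_2/18$. If $e<g/2$, Lemmas 2(i) and 3 give
$$\frac{A\Delta}{24gT}<A\eta<\pi\sqrt{g/\rho}.$$
This says $\varepsilon_2^{3/2}<24\pi g^{3/2}$, which is false because $18^{3/2}>24\pi$. Hence $e\ge\varepsilon_2/36$.

Next take $P=\max\{A,A_1\}$ and $g=\sigma/\sqrt P=\min\{\varepsilon_1,\sigma/\sqrt A\}$. If $e<g/2$, the two parts of Lemma 2 give
$$\eta>\frac{\Delta}{24gT}\max\{1,\sqrt{\beta P}\}.$$
The number $N$ of Lemma 4 satisfies $N\max\{1,\sqrt{\beta P}\}=P$. Therefore
$$L\eta N>\frac{L\Delta P}{24gT}=\frac{\varepsilon_1^4}{24g^3}\ge\frac g{24}, \tag{11}$$
and Lemma 4 gives $e\ge c_0g/24$.

Thus $e$ is at least a universal multiple of each of the two terms of $R$. ∎

## D. Proof of Theorem 3

If (5) holds, then $\mu=\Theta(1)$ and every term in the bracket of (3) is $O(T^{-2/7})$.

Conversely, suppose that $\mathcal E_T\le K\sqrt d\,T^{-2/7}$ for large $T$, and set $g=9KT^{-2/7}$. By Lemma 1, every scalar problem has error below $g/8$. For large $T$ we have $g\le g_0$ and $T\ge\sigma^2/g^2$.

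Lemmas 2(i) and 3 give $\eta=\Omega(T^{-5/7})$ and $(1+\alpha)\eta=O(T^{-1/7})$. Hence $\alpha=O(T^{4/7})$, so Theorem 2 applies and forces $\sigma/\sqrt{1+\alpha}=O(T^{-2/7})$. It follows that $\alpha=\Theta(T^{4/7})$ and $\eta=\Theta(T^{-5/7})$.

Lemma 2(ii) now gives
$$\sqrt\beta<\frac{24g^2T\eta}{\Delta\sigma}=O(T^{-2/7}).$$
Finally, $\ell_0=\Theta(T^{-1/7})$ and $T\eta\to\infty$. So for large $T$ all hypotheses of Lemma 5 other than (6) hold, and (6) must fail. This means $\min\{1,1/(\beta T)\}=O(T^{-3/7})$, so $\beta=\Omega(T^{-4/7})$. ∎

## E. Proof of Theorem 4

Take $T_0$, $\tau$, $P=\max\{A,A_1\}$ and $g=\sigma/\sqrt P$ from Appendix C. By Lemma 1 it suffices to find a scalar problem.

If $\beta P>1$, then $g<\sigma\sqrt\beta$. Lemma 6, applied to $g/12$, gives error at least $g/36$.

If $\beta P\le1$, then $N=P$. Either $\eta\le\Delta/(24gT)$ and Lemma 2(i) gives error at least $g/2$, or (11) holds and Lemma 4 gives error at least $c_0g/24$. Each of these statements holds for every rule of reach $\alpha$. ∎

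## F. Proofs of Technical Lemmas

### F.1. Proof of Lemma 1

Let $u=(1,\dots,1)/\sqrt d$ and $f(x)=F(\langle u,x\rangle)$, and multiply the scalar noise by $u$. Since $\|u\|=1$, Assumptions 1–3 are preserved.

Every $m^t$ is a multiple of $u$, so $\langle u,x^t\rangle$ follows the scalar algorithm with step size $\gamma\sqrt d=\eta$. Moreover, $\|\nabla f(x)\|_1=\sqrt d\,|F'(\langle u,x\rangle)|$. Finally, $\|y^t-x^t\|_\infty\le\alpha\gamma$ implies $|\langle u,y^t-x^t\rangle|\le\alpha\eta$. ∎

### F.2. Proof of Lemma 2

Let $\ell=\Delta/(2g)$, take noise $\sigma\xi^t$ with $\xi^t$ standard normal, and set
$$F(x)=g\ell\log\cosh(x/\ell-2). \tag{12}$$
Then $F(0)-\inf F\le2g\ell=\Delta$, $0\le F''\le g/\ell\le L$ and $|F'''|\le g/\ell^2\le\rho$. Also $F'\ge-g$ everywhere, and $|F'(x)|\ge g\tanh1\ge3g/4$ for $x\le\ell$.

It suffices to show that $\mathbb E(x^t)_+\le\ell/4$ for all $t\le T$. Markov's inequality then gives $\mathbb E|F'(x^t)|\ge9g/16$. In case (i) this follows from $|x^t|\le\eta T$.

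In case (ii), let $z^t=\sigma\beta\sum_{k=1}^t\theta^{t-k}\xi^k$. Whatever the query points are, $m^t\ge z^t-g(1-\theta^t)$. So, almost surely,
$$-s^t\le-\mathrm{Sign}(z^t)+2\cdot\mathbf 1\{0<z^t\le g(1-\theta^t)\}.$$
The variance of $z^t$ is $\sigma^2\beta(1-\theta^{2t})/(1+\theta)\ge\sigma^2\beta(1-\theta^t)^2/2$. The indicator therefore has mean at most $g/(\sigma\sqrt{\pi\beta})$.

The correlation $r$ of $z^k$ and $z^l$ lies in $[0,\theta^{|k-l|}]$, and
$$\mathbb E[\mathrm{Sign}(z^k)\,\mathrm{Sign}(z^l)]=\tfrac2\pi\arcsin r\le r.$$
Hence $\sum_{k<t}\mathrm{Sign}(z^k)$ has second moment at most $2T/\beta$. Using $\sqrt T\le Tg/\sigma$, we obtain
$$\mathbb E(x^t)_+\le\eta\Big(\sqrt{\frac{2T}\beta}+\frac{2Tg}{\sigma\sqrt{\pi\beta}}\Big)\le\frac{3\eta Tg}{\sigma\sqrt\beta}\le\frac\ell4. \qquad ∎$$

### F.3. Proof of Lemma 3

Let $\ell=\sqrt{g/\rho}$. Define $F'(x)=-g\cos(x/\ell)$ on $[0,\pi\ell]$, with $F'=-g$ to the left and $F'=g$ to the right. Then $0\le F''\le\sqrt{g\rho}\le L$, the function $F''$ is $\rho$-Lipschitz, and $F(0)-\inf F=g\ell\le\Delta$.

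We claim that, for $t\ge1$, $x^t=0$ when $t$ is odd and $x^t=\eta$ when $t$ is even. Suppose this holds up to time $t$. Then $y^k\le0$ for odd $k\le t$, and $y^k=(1+\alpha)\eta\ge\pi\ell$ for even $k\le t$. Thus $F'(y^k)=(-1)^kg$ and
$$m^t=(-1)^t\beta g\,\frac{1-(-\theta)^t}{1+\theta}.$$
So $s^t=(-1)^t$, which proves the claim at time $t+1$. At least half of the iterates therefore have $|F'(x^t)|=g$. ∎

### F.4. Proof of Lemma 4

Set $c_1=e^{-32}/12$ and $\delta=c_1/20$. Take $F(x)=Hx^2/2$ with
$$H=\min\Big\{L,\frac{\delta\sigma}{\eta N\sqrt P}\Big\},$$
and noise $\sigma\xi^t$ with $\xi^t$ standard normal. Rescale by $X^t=x^t/\eta$, $Y^t=y^t/\eta$, $M^t=m^t/(\beta\sigma)$ and $h=H\eta/\sigma$. Then
$$M^t=\theta M^{t-1}+hY^t+\xi^t,\qquad X^{t+1}=X^t-s^t,\qquad h\le\frac{\delta}{N\sqrt P}. \tag{13}$$
The error equals $H\eta\operatorname{av}|X^t|$. So it suffices to prove that $\operatorname{av}|X^t|\ge cN$ for a universal $c>0$. Let $\mathcal F_t$ be generated by $\xi^1,\dots,\xi^t$ and any randomness of the rule.

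**I.) $\beta P\le1$.** In this case we use only $|Y^t-X^t|\le\alpha\le P$. We show that the sign tends to stay fixed for a time proportional to $N=P$.

Let $n=\lfloor P\rfloor$ and $J=\lceil\delta^2P\rceil\le n$. Since $\beta\le1/2$, we have $\theta^n\ge4^{-\beta n}\ge1/4$.

Fix $t>n$, condition on $\mathcal F_{t-n}$, and suppose that $|X^{t-n}|\le P$. Then $|Y^k|\le4P$ for $t-n<k\le t+n$. Over any $n$ of these steps, the terms $hY^k$ in (13) contribute at most $4\delta\sqrt P$ in absolute value.

The noise entering $M^t$ after time $t-n$ is Gaussian with variance at least $n/16\ge P/32$. The event $|M^t|\le32\delta\sqrt P$ confines this noise to a fixed interval of length $72\delta\sqrt P$. So this event has probability at most $163\delta\le3/16$.

For $0\le k<J$, the noise entering $M^{t+k}$ after time $t$ has variance at most $\delta^2P$. By Chebyshev's inequality, its absolute value exceeds $4\delta\sqrt P$ with probability at most $1/16$.

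Outside these two events, $\theta^k|M^t|>8\delta\sqrt P$ dominates the other contributions to $M^{t+k}$, and so $s^{t+k}=s^t$. Thus $\mathbb E[s^ts^{t+k}\mid\mathcal F_{t-n}]\ge1/2$. Summing over $k$ gives
$$\mathbb E\big[|X^{t+J}-X^t|\ \big|\ \mathcal F_{t-n}\big]\ge J/2 .$$
In the remaining case, $|X^{t-n}|>P\ge J/2$. Hence
$$\mathbb E\big(|X^{t-n}|+|X^t|+|X^{t+J}|\big)\ge J/2 .$$
For $T\ge4P$, summing over $n<t\le T-J$ yields $\operatorname{av}|X^t|\ge J/12\ge\delta^2N/12$.

**II.) $\beta P>1$.** Let $\Lambda=\beta^{-1/2}$ and $\kappa=h\alpha$. Then
$$N=\Lambda\sqrt P\ge\Lambda^2,\qquad \Lambda h\le\delta/P,\qquad \Lambda\kappa\le\delta .$$
Step 1 gives $Y^t=X^t-\alpha s^{t-1}$, with $s^0=0$. Hence
$$M^t=a^t+\xi^t,\qquad\text{where}\quad a^t=W^{t-1}+hX^t,\quad W^t=\theta M^t-\kappa s^t .$$
We subtract from $X^t$ a function of $W^{t-1}$ that makes it nearly a martingale. This is the martingale approximation method of Gordin (1969). The corrector must absorb the sign feedback $\kappa s^t$, so we construct it as a fixed point.

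*Step 1: the corrector.* Let $v_k^2=\sum_{i=0}^k\theta^{2i}$ and $r_k=\theta^k/v_k$. The AM–GM inequality gives $v_k^2\ge(k+1)\theta^k$, so
$$\sum_{k\ge0}r_k\le\sum_{k\ge0}\frac{e^{-\beta k/2}}{\sqrt{k+1}}\le1+\sqrt{2\pi/\beta}\le4\Lambda .$$
For a bounded odd measurable function $\varphi$ and a standard normal $\xi$, define
$$U_\varphi(a)=\sum_{k\ge0}\mathbb E\,\varphi(\theta^ka+v_k\xi).$$
The $k$-th term is odd in $a$ and has derivative $r_k\mathbb E[\xi\,\varphi(\theta^ka+v_k\xi)]$. So the series converges to an odd $C^1$ function with $|U_\varphi'|\le4\Lambda\|\varphi\|_\infty$. Since $v_{k+1}^2=v_k^2+\theta^{2k+2}$,
$$U_\varphi(a)=\mathbb E\big[\varphi(a+\xi)+U_\varphi(\theta(a+\xi))\big]. \tag{14}$$

Consider the equation
$$\varphi(M)=\mathrm{Sign}(M)+U_\varphi(\theta M-\kappa\,\mathrm{Sign}(M))-U_\varphi(\theta M). \tag{15}$$
Its right side maps bounded odd functions to bounded odd functions. It is a contraction in the supremum norm, with constant $4\Lambda\kappa\le4\delta$. So (15) has a solution with $\|\varphi-\mathrm{Sign}\|_\infty\le5\delta$. Fix this solution and write $U=U_\varphi$. Then $|U'|\le5\Lambda$.

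*Step 2: the corrector is steep.* We claim that
$$U'(a)\ge c_1\Lambda\qquad\text{for }|a|\le4\Lambda. \tag{16}$$
First, the numbers $r_k$ that are at most $2/\Lambda$ have sum at least $\Lambda/4$. If $\beta\ge1/2$, the term $r_0=1$ suffices. If $\beta<1/2$ and $k\ge k_0=\lfloor1/\beta\rfloor$, then
$$\Lambda^2/4\le\frac{1-e^{-2}}{2\beta}\le v_k^2\le\Lambda^2.$$
These $r_k$ are at most $2/\Lambda$, and their sum is at least $\Lambda\theta^{k_0}\ge\Lambda/4$.

Consequently, for $|a|\le4\Lambda$,
$$U'_{\rm Sign}(a)=\sqrt{2/\pi}\sum_kr_ke^{-r_k^2a^2/2}\ge\sqrt{2/\pi}\,e^{-32}\Lambda/4\ge2c_1\Lambda .$$
Since $|U'-U'_{\rm Sign}|\le20\delta\Lambda=c_1\Lambda$, (16) follows.

*Step 3: the corrected process.* Define $Z^t=X^{t+1}-U(W^t)$, so that $Z^0=0$. Let $V(M)=\varphi(M)+U(\theta M)$. By (15), $V(M^t)=s^t+U(W^t)$, and hence
$$D^t:=Z^t-Z^{t-1}=U(W^{t-1})-V(a^t+\xi^t).$$
By (14), $\mathbb EV(a+\xi)=U(a)$. Differentiating the Gaussian density gives $\mathbb E[\xi V(a+\xi)]=U'(a)$. Therefore
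$$\big|\mathbb E[D^t\mid\mathcal F_{t-1}]\big|\le5\Lambda h|X^t|\le\frac{5\delta}P|X^t|,\qquad \mathbb E[\xi^tD^t\mid\mathcal F_{t-1}]=-U'(a^t). \tag{17}$$

Let $\Omega_t=\{|X^t|\le N,\ |W^{t-1}|\le3\Lambda\}\in\mathcal F_{t-1}$. On $\Omega_t$ we have $|a^t|\le4\Lambda$ and $|Z^{t-1}|\le N+15\Lambda^2\le16N$. On this event we also have
$$|D^t|\le5\Lambda hN+2\|\varphi\|_\infty+5\Lambda(1+|\xi^t|)\le8N(1+|\xi^t|).$$

Take $\Psi(z)=\sqrt{N^2+z^2}$. It satisfies $|\Psi'|\le1$ and $\Psi''(z)\ge N^2/(N+|z|)^3$. Taylor's formula gives
$$\Psi(Z^t)-\Psi(Z^{t-1})\ge\Psi'(Z^{t-1})D^t+\mathbf 1_{\Omega_t}\frac{(D^t)^2}{2\cdot25^3N(1+|\xi^t|)^3}.$$
On $\Omega_t$, (16), (17) and the Cauchy–Schwarz inequality imply
$$c_1^2\Lambda^2\le\mathbb E\Big[\frac{(D^t)^2}{(1+|\xi^t|)^3}\,\Big|\,\mathcal F_{t-1}\Big]\cdot\mathbb E\big[\xi^2(1+|\xi|)^3\big].$$
Now use $\Lambda^2/N=N/P$ and $\Psi(z)-\Psi(0)\le|z|$. For a universal $c_2\in(0,1]$ and every $n$, we obtain
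$$\mathbb E|Z^n|\ge\frac1P\sum_{t=1}^n\Big(c_2N\,\mathbb P(\Omega_t)-5\delta\,\mathbb E|X^t|\Big). \tag{18}$$

*Step 4: conclusion.* Suppose that $\operatorname{av}|X^t|\le cN$ with $c=c_2/24$. The Gaussian part of $M^t$ has variance at most $\Lambda^2$. Unrolling (13) therefore gives
$$\operatorname{av}|W^{t-1}|\le\sqrt{2/\pi}\,\Lambda+\kappa+\frac\kappa\beta+\frac{hN}\beta\le(0.8+3\delta)\Lambda\le\Lambda .$$
Markov's inequality gives $\sum_{t\le T}\mathbb P(\Omega_t^c)\le T/3+cT$. Moreover, $\operatorname{av}|Z^{t-1}|\le cN+5\Lambda^2\le6N$.

At least $T/3$ integers lie in $[T/2,T-1]$, so one of them, $n$, has $\mathbb E|Z^n|\le18N$. For this $n$ we have $\sum_{t\le n}\mathbb P(\Omega_t)\ge T/12$. Then (18) gives
$$18N\ge\frac{TN}P\Big(\frac{c_2}{12}-5\delta c\Big)\ge\frac{c_2TN}{24P}.$$
This is impossible when $T\ge C_0P$ with $C_0=433/c_2$. Hence $\operatorname{av}|X^t|>cN$. ∎

### F.5. Proof of Lemma 5

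Let $J=\lceil\ell_0/\eta\rceil$ and $\ell=J\eta$. Then $2\le J\le T/8$ and $\ell_0\le\ell\le2\ell_0$. Put $n=\lfloor T/2\rfloor$ and $b=\Delta/(4T\eta)$.

Define $\psi(u)=\sin(\pi u)|\sin(\pi u)|$ for $u\ge0$, and $\psi(u)=0$ for $u<0$. Let $\chi(u)$ equal $1$ for $u\le1$, $\cos^2(\pi(u-1)/2)$ on $[1,2]$, and $0$ for $u\ge2$. Set
$$F'(x)=-b\,\chi\Big(\frac{x}{2T\eta}\Big)+g\,\psi\Big(\frac{x-n\eta}{\ell}\Big).$$

Both $\chi$ and $\psi$ are $C^1$. The hypotheses give
$$|F''|\le\frac{\pi\Delta}{16(T\eta)^2}+\frac{\pi g}\ell\le L,\qquad \operatorname{Lip}(F'')\le\frac{\pi^2\Delta}{32(T\eta)^3}+\frac{2\pi^2g}{\ell^2}\le\rho .$$
Since $\int_0^u\psi\ge0$ for all $u$, we also have $F(0)-\inf F\le4bT\eta=\Delta$.

We claim that $x^t=(t-1)\eta$ for $1\le t\le T$. Suppose this holds up to time $t$. Then $y^1=0$ and $y^k=(k-1+\alpha)\eta\le2T\eta$ for $2\le k\le t$. With $\psi_k=\psi((y^k-n\eta)/\ell)$,
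$$\frac{m^t}\beta=-b\,\frac{1-\theta^t}\beta+g\sum_{k=1}^t\theta^{t-k}\psi_k .$$
For $t\le T/4$ all the $\psi_k$ vanish, so $m^t<0$.

For $t>T/4$ we have $(1-\theta^t)/\beta\ge\frac18\min\{T,1/\beta\}$. Once $y^k\ge n\eta$, we have $\psi_{k+J}=-\psi_k$. So every sum of consecutive $\psi_k$ is at most $2J$, and by Abel summation the weighted sum is at most $2J$ too. By (6),
$$\frac{\eta m^t}\beta\le-\frac\Delta{32}\min\Big\{1,\frac1{\beta T}\Big\}+\frac{8\pi g^{3/2}}{\sqrt\rho}<0 .$$
This proves the claim.

Two iterates in $[n\eta,T\eta]$ that are $J$ steps apart have gradients of the form $-b\pm g\psi$. Their absolute values sum to at least $2g|\psi|$. Each full period of $2J$ iterates thus contributes at least
$$2g\sum_{i=0}^{J-1}\sin^2(\pi i/J)=gJ.$$
Full periods cover at least $T/2-2J\ge T/4$ iterates, so the error is at least $g/8$. ∎

### F.6. Proof of Lemma 6

Use the function (12). Let $p=\beta/32$ and $u=\sigma\sqrt p\ge2g$. Take the noise $u(1-\zeta^t/p)$, where the $\zeta^t$ are i.i.d. Bernoulli$(p)$. It has mean zero and variance at most $\sigma^2$. Since $F'\ge-g$,
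$$m^t\ge\frac u2(1-\theta^t)-\frac{u\beta}p\sum_{k=1}^t\theta^{t-k}\zeta^k .$$

Let $n=\lceil3/\beta\rceil$. With probability at least $1-np\ge7/8$, the last $\min\{n,t\}$ variables $\zeta^k$ all vanish. For $t\le n$ this already gives $m^t>0$.

For $t>n$, the first term is at least $0.475u$. The older $\zeta^k$ contribute at most $u\theta^n\le0.05u$ to the subtracted term in expectation. By Markov's inequality, their contribution reaches $0.475u$ with probability at most $1/8$.

Hence $\mathbb P(m^t\le0)\le1/4$ for all $t$. The event $x^t>0$ requires more than half of $m^1,\dots,m^{t-1}$ to be nonpositive, so it has probability at most $1/2$. Therefore $\mathbb E|F'(x^t)|\ge\frac g2\tanh2\ge g/3$ for every $t$. ∎
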